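# DIFFUSION FOR GLOBAL OPTIMIZATION IN $\mathbb R^n$: A CAPACITY CRITERION FOR EVERY COOLING CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $dZ=-\nabla U(Z)\,dt+\sigma(t)\,dW$, where $\sigma^2(t)\sim c/\log t$ decreases regularly. Chiang, Hwang and Sheu proved that for large $c$ the law of $Z(t)$ tends to the limit $\pi$ of the Gibbs measures. We treat every $c>0$, the critical value included, and allow degenerate minima and saddles. We assume that $U$ is $C^2$ and tends to infinity, that some $e^{-\alpha U}$ is integrable, that only finitely many wells have depth at least $c/2$, and that $Z$ does not escape to infinity. All of this follows from their hypotheses. We show that the law of $Z(t)$ follows, for all later times, a finite Markov chain whose rates are given by capacities.

If the relative Gibbs weights of the wells have bounded variation, as they do for real analytic $U$, we obtain an integral test that is necessary and sufficient for convergence to $\pi$ from all starting times and points. In particular, divergence of the time integral of the spectral gap then suffices. Without bounded variation it does not: for a $C^2$ potential on $\mathbb R^2$ at the critical constant, that integral diverges and the law converges to a limit other than $\pi$.

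**Key words.** simulated annealing, diffusion, critical cooling, capacity, metastability, nonhomogeneous Markov chain

**AMS subject classifications.** 60J60, 60J27, 60H10

## 1. Introduction

Let $U:\mathbb R^n\to[0,\infty)$ have minimum $0$, and let $\sigma^2(t)\sim c/\log t$ with an arbitrary $c>0$. We ask exactly when the transition probability $p(s,x,t,\cdot)$ of

$$dZ(t)=-\nabla U(Z(t))\,dt+\sigma(t)\,dW(t)\tag{1.1}$$

converges, for all $s$ and $x$, to the weak limit $\pi$ of the Gibbs measures

$$\pi_t(dy)\propto e^{-\beta(t)U(y)}\,dy,\qquad \beta(t)=2/\sigma^2(t).\tag{1.2}$$

Chiang, Hwang and Sheu [5] proved this convergence for $c$ above an explicit constant $c_0$. Under the regularity and confinement assumptions (H1)–(H3) of §2, we reduce the question to a finite Markov chain (Theorem 1). If the relative weights of the wells also have bounded variation, we answer it by an integral test (Theorem 2). This covers real analytic potentials.

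Our approach is the following. The diffusion reaches equilibrium inside a well of depth at least $c/2$ in a time much shorter than $t$. Passages between such wells occur at a rate of at most $t^{-1+o(1)}$. The inverse temperature changes at about that rate too, so it cannot be held fixed while we wait for a passage. We construct functions $\varphi_j(t,\cdot)$ that are almost indicators of the wells and whose expectations almost solve a closed linear system. The main estimate shows that $\partial_t\varphi_j$ contributes an error integrable in time. It requires no information about the saddles.

The critical constant is known to be

$$\bar c=2\sup_{x,y}\,\bigl(H(x,y)-U(x)-U(y)\bigr),$$

where $H(x,y)$ is the infimum of $\max U$ over paths from $x$ to $y$. Convergence for $c>\bar c$ is due to Holley, Kusuoka and Stroock [10] on compact manifolds, where they also showed that $\bar c$ cannot be lowered. On $\mathbb R^n$ it is due to Royer [16], Hwang and Sheu [11] and Miclo [12]. Fournier, Monmarché and Tardif [6], [7] greatly weakened the growth conditions for concentration on the minima when $c>\bar c$, and we borrow their localization to a torus. Faster cooling was studied by Miclo [13]. What is new here concerns wells of depth exactly $c/2$, and above all the case $c=\bar c$.

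On a finite state space, Hajek's test [9] decides concentration on the minima from energy heights alone. Heights cannot decide our question: Appendix (3) gives a polynomial double well for which convergence at $c=\bar c$ holds if and only if $n\le5$. The closest work that we know is by Wang and Zhu [19, Theorem 2.6]. They consider two wells, both global, with masses and capacity of prescribed orders. They integrate capacity divided by mass to decide whether the path crosses infinitely often. We allow any finite number of wells at any levels, assume nothing about the capacities, and study the limit of the law.

Several ideas come from elsewhere. At fixed temperature, metastable rates are expressed by capacities in [3], [4], and test functions solving a Poisson equation are used in [15]. The moving sets in our test are modelled on the jets of Sonin [17] and on the absolute infinite flow property of Touri and Nedić [18].

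Finally, the introduction of [5] argues heuristically that the spectral gap $\lambda(t)$ governs convergence. Under bounded variation of the weights, Theorem 2 confirms that $\int^\infty\lambda(t)\,dt=\infty$ is sufficient. Theorem 3 shows that this is false under the hypotheses of [5] alone. In that example, monotone cooling drives a stochastic pump, a mechanism known for periodically forced chains [14].

## 2. Statement of results

Put $\kappa=c/2$. We assume the following.

**(H1)** $U\in C^2(\mathbb R^n)$, $\min U=0$, $U(x)\to\infty$ as $|x|\to\infty$, and $\int e^{-\alpha U}dx<\infty$ for some $\alpha>0$.

**(H2)** $\sigma$ is positive and continuous, and $\sigma^2(t)\log t\to c\in(0,\infty)$. For large $t$, $\beta$ is $C^1$ and $0\le\beta'(t)\le t^{-1+o(1)}$.

A *well* of level $u$ is a connected component $\Omega$ of $\{U<u+\kappa\}$ with $\min_\Omega U=u$. Two wells that meet are nested. They then have the same level, and so they coincide.

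**(H3)** There are finitely many wells $\Omega_1,\dots,\Omega_N$. From every starting time and point, almost surely, $Z$ does not explode and $\liminf_{t\to\infty}|Z(t)|<\infty$.

Let $u_i$ be the level of $\Omega_i$, and fix $z_i\in\Omega_i$ with $U(z_i)=u_i$. For large $t$, $I\subset\{1,\dots,N\}$ and $\xi\in\mathbb R^N$, define

$$S_i:=\Omega_i\cap\{U<u_i+\kappa/2\},\qquad m_i(t):=\pi_t(S_i),\qquad m_t(I):=\sum_{i\in I}m_i(t),$$

$$\mathcal D_t(\xi):=\inf\Bigl\{\beta(t)^{-1}\pi_t(|\nabla f|^2):\ f\in H^1_{\rm loc},\ f=\xi_i\text{ on }S_i\text{ for all }i\Bigr\}.$$

We call the $S_i$ *cores*. They are open and cover the global minima, so $\sum_i m_i(t)\to1$.

The function $\mathcal D_t$ is a quadratic form. It is unchanged by adding a constant to $\xi$, and it does not increase when each $\xi_i$ is replaced by $|\xi_i|$. Hence

$$\mathcal D_t(\xi)=\sum_{i<j}\gamma_{ij}(t)(\xi_i-\xi_j)^2,\qquad \gamma_{ij}=\gamma_{ji}\ge0.$$

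Set

$$\operatorname{cap}_t(I):=\mathcal D_t(1_I)=\sum_{i\in I,\,j\notin I}\gamma_{ij}(t),\qquad Q_{ij}:=\frac{\gamma_{ij}}{m_i}\quad(i\ne j),\qquad Q_{ii}:=-\sum_{j\ne i}Q_{ij}.$$

Let $\Pi(s,t)$ be the transition matrix of the chain with rates $Q(t)$. We write $\|\cdot\|$ for the total variation norm. The spectral gap $\lambda(t)$ is the infimum of $\beta(t)^{-1}\pi_t(|\nabla f|^2)/\operatorname{Var}_{\pi_t}(f)$ over bounded nonconstant $f\in H^1_{\rm loc}$.

**THEOREM 1.** *Assume* (H1)–(H3).

(i) *For all $s$ and $x$, as $t\to\infty$,*
$$\Bigl\|p(s,x,t,\cdot)-\sum_jp(s,x,t,S_j)\,\pi_t(\cdot\,|S_j)\Bigr\|\to0.$$

(ii) *There is $\delta>0$ such that, for all large $s$, all $x\in S_i$ and all $t\ge2s$,*
$$|p(s,x,t,S_j)-\Pi_{ij}(s,t)|\le s^{-\delta}.$$

(iii) *Statements* (a) *and* (b) *below are equivalent. If $\pi_t$ has a weak limit $\pi$, they are also equivalent to* (c).

- (a) *$\Pi_{ij}(s,t)-m_j(t)\to0$ as $t\to\infty$, for all $i,j$ and all large $s$.*
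- (b) *$\|p(s,x,t,\cdot)-\pi_t\|\to0$ for every $s\ge0$, uniformly for $x$ in compact sets.*
- (c) *$p(s,x,t,\cdot)\to\pi$ weakly for every $s\ge0$ and every $x$.*

The integral test needs one more assumption.

**(H4)** For all $i,j$, the function $m_i/(m_i+m_j)$ has bounded variation near $t=\infty$.

A *trap* is a right continuous family of nonempty sets $I(t)\subset\{1,\dots,N\}$, defined for large $t$ and with finitely many jumps in bounded intervals, such that $\limsup m_t(I(t))<1$ and

$$\int^\infty\frac{\operatorname{cap}_t(I(t))}{m_t(I(t))}\,dt+\sum_{\text{jumps }t}\frac{m_t\bigl(I(t)\,\triangle\,I(t-)\bigr)}{m_t(I(t))}<\infty.\tag{2.1}$$

**THEOREM 2.** *Assume* (H1)–(H4). *Then $\lim_{t\to\infty}p(s,x,t,S_j)$ exists for all $s,x,j$. The equivalent statements of Theorem* 1(iii) *hold if and only if there is no trap. In particular, they hold if $\int^\infty\lambda(t)\,dt=\infty$.*

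*Suppose in addition that one of the following is true as $t\to\infty$:*

- (R1) *$m_i/m_j$ is bounded whenever $u_i=u_j$;*
- (R2) *for any two nonempty proper subsets $I,I'$, either $\operatorname{cap}_t(I)/\operatorname{cap}_t(I')$ or its reciprocal is bounded.*

*Then there is no trap if and only if*

$$\int^\infty\frac{\operatorname{cap}_t(I)}{m_t(I)}\,dt=\infty\quad\text{for every nonempty }I\text{ with }\lim m_t(I)<1.\tag{2.2}$$

**COROLLARY.** *Assume* (H1)–(H3) *and let $U$ be real analytic. Then $\pi$ exists, and $p(s,x,t,\cdot)$ has a weak limit for all $s,x$, whatever the value of $c>0$. This limit is $\pi$ for all $s,x$ if and only if there is no trap.*

**THEOREM 3.** *There is $U\in C^2(\mathbb R^2)$, with $\bar c=2$, that satisfies the assumptions* (A1)–(A3) *of* [5] *and has the following property. Let $\sigma$ be continuous, with $0<\sigma<1$ and $\sigma^2(t)=2/\log t$ for large $t$. Then $\int^\infty\lambda(t)\,dt=\infty$ and there is no trap. Nevertheless, for all $s,x$, $p(s,x,t,\cdot)$ converges weakly to one and the same probability $\pi'\ne\pi$.*

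*Remark* 1. The hypotheses of [5] imply (H1) and (H3) for every $c>0$; see Appendix (1). The condition on $Z$ in (H3) is necessary for (b) and for (c). For smooth $U$ with $\bar c<\infty$ and their logarithmic schedule, Fournier and Tardif derive that condition from (H1) [7, Proposition 4].

*Remark* 2. If $c>\bar c$, then $N=1$, (H4) is trivial and there is no trap. So Theorem 2 contains the theorem of [5] with the optimal constant. If $N=2$, (R2) is automatic. If the levels $u_i$ are distinct, (H4) and (R1) are automatic. We do not know whether (2.2) is sufficient for every analytic $U$.

## 3. Proof of the theorems

Throughout, $\delta>0$ may decrease and $C$ may increase from line to line. We write $f\lesssim g$ if $f\le e^{o(\beta)}g$ as $\beta\to\infty$, uniformly in the space variables. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$. By (H2),

$$e^{\kappa\beta(t)}=t^{1+o(1)},\qquad \beta(5t)-\beta(t)=o(\beta(t)).\tag{3.1}$$

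Fix a compact set $K$ containing the cores, and fix $R>2\max_KU+4\kappa+1$. Let $\psi$ be smooth with $0\le\psi'\le1$, equal to the identity on $(-\infty,R]$ and constant on $[R+1,\infty)$. Take a cube whose interior contains $\{U\le R+1\}$, and identify opposite faces to obtain a torus $\mathbb T$. Then $V:=\psi(U)\in C^2(\mathbb T)$.

Let $X$ be the diffusion on $\mathbb T$ with generator $L_t=\beta(t)^{-1}\Delta-\nabla V\cdot\nabla$. It coincides with $Z$ until level $R$ is reached. The theorems follow from four lemmas.

**LEMMA 1.** *There are $a\in(0,1)$ and $\delta>0$ such that the following hold for large $s$.*

(a) *If $x\in\mathbb T$ and $t-2t^a\ge s$, then*
$$\Bigl\|P_{s,x}\{X(t)\in\cdot\}-\sum_jP_{s,x}\{X(t)\in S_j\}\,\pi_t(\cdot\,|S_j)\Bigr\|\le t^{-\delta}.$$

(b) *If $x\in K$, then $P_{s,x}\{V(X(t))\ge R\text{ for some }t\ge s\}\le s^{-\delta}$.*

**LEMMA 2.** *We have $|Q_{ij}(t)|\lesssim1/t$. There are $\delta>0$ and $C^1$ maps $t\mapsto\varphi_j(t,\cdot)\in W^{2,2n}(\mathbb T)$, defined for large $t$, such that*

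$$L_t\varphi_j=\sum_i\tilde Q_{ij}(t)1_{S_i},\qquad |\tilde Q_{ij}-Q_{ij}|\le t^{-1-\delta},$$

$$|\varphi_j|+t|\partial_t\varphi_j|\lesssim1\ \text{ on }\mathbb T,\qquad |\varphi_j-1_{\{i=j\}}|+t|\partial_t\varphi_j|\le t^{-\delta}\ \text{ on }S_i.$$

**LEMMA 3.** *Assume* (H4). *Then $m(t)$ and $\Pi(s,t)$ converge as $t\to\infty$. Statement* (a) *of Theorem* 1 *holds if and only if there is no trap. Under* (R1) *or* (R2), *if a trap exists then a constant trap exists.*

**LEMMA 4.** *There is $U\in C^2(\mathbb R^2)$ satisfying* (A1)–(A3) *of* [5], *with $\bar c=2$, for which the following hold when $\beta(t)=\log t$ for large $t$. There are three wells, labelled $-,0,+$. Each $\pi_t(\cdot\,|S_i)$ converges weakly, $m_\pm(t)\to\frac12$, and $\int^\infty\lambda\,dt=\infty$. For all $i$ and all large $s$, $\Pi_{i,+}(s,t)\to1$.*

*Proof of Theorem* 1. We begin with (ii). Let $x\in S_i$, and consider the row vector $y_j(t)=E_{s,x}\varphi_j(t,X(t))$. For $t>s$ the density of $X(t)$ is bounded, locally uniformly in $t$. So Itô's formula, applied to mollifications of $\varphi_j$, gives

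$$y_j'(t)=\sum_kP_{s,x}\{X(t)\in S_k\}\,\tilde Q_{kj}(t)+E_{s,x}\,\partial_t\varphi_j(t,X(t)).$$

By Lemma 2, $\|y'-yQ\|\lesssim1/t$ for all $t>s$. If $t\ge s+4s^a$, Lemma 1(a) applies, and $X(t)$ is outside the cores with probability at most $t^{-\delta}$. For such $t$, therefore,

$$y_k(t)=P_{s,x}\{X(t)\in S_k\}+O(t^{-\delta}),\qquad \|y'-yQ\|\le t^{-1-\delta}.$$

Stochastic matrices are contractions, so variation of constants gives

$$\|y(t)-y(s)\Pi(s,t)\|\le\int_s^\infty\|y'-yQ\|\le s^{a-1+o(1)}+Cs^{-\delta}.$$

Since $y_j(s)=1_{\{i=j\}}+O(s^{-\delta})$, this proves (ii) for $X$. Lemma 1(b) transfers it to $Z$.

For (i), fix $s,x$ and $\varepsilon>0$. By (H3), we can choose $K$ so that $Z$ visits it at arbitrarily late times with probability at least $1-\varepsilon$. Let $\tau$ be the first visit after a large time $s'$. For large $t$ we have $P\{\tau\le t/2\}\ge1-2\varepsilon$. By the strong Markov property and Lemma 1, $p(s,x,t,\cdot)$ is then within $C\varepsilon$ of a mixture of the $\pi_t(\cdot\,|S_j)$. Replacing the weights of this mixture by $p(s,x,t,S_j)$ at most doubles the distance. This proves (i).

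For (iii), put $v_j(t)=p(s,x,t,S_j)$. By (i), $\sum_jv_j(t)\to1$. By (ii) and the Markov property,

$$\lim_{s'\to\infty}\ \sup_{t\ge2s'}\|v(t)-v(s')\Pi(s',t)\|=0.\tag{3.2}$$

Thus (a) gives $v(t)-m(t)\to0$, and (i) gives (b) for each $x$. The map $x\mapsto p(s,x,s+1,\cdot)$ is continuous in total variation, by Girsanov's theorem and localization. Hence the functions $x\mapsto\|p(s,x,t,\cdot)-\pi_t\|$ are equicontinuous, and the convergence is uniform on compact sets. Clearly (b) implies (c) when $\pi$ exists.

Conversely, either (b) or (c) implies $p(s',z_i,t,S_j)-m_j(t)\to0$. For (c) we use that $U>0$ on $\partial S_j$, so that $\pi(\partial S_j)=0$. By (ii),
$$\limsup_{t\to\infty}|\Pi_{ij}(s',t)-m_j(t)|\le s'^{-\delta}.$$
Writing $\Pi(s,t)=\Pi(s,s')\Pi(s',t)$ and letting $s'\to\infty$ gives (a). ∎

*Proof of Theorem* 2 *and the Corollary.* By Lemma 3 and (3.2), $v(t)$ converges. Both criteria are given by Lemma 3.

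If $f=1$ on the cores indexed by $I$ and $f=0$ on the others, then $\operatorname{Var}_{\pi_t}f\ge m_t(I)m_t(I^c)$. Hence

$$\operatorname{cap}_t(I)/m_t(I)\ge\lambda(t)\,m_t(I^c).\tag{3.3}$$

Along a trap, $m_t(I(t)^c)$ is eventually bounded below. So $\int^\infty\lambda\,dt=\infty$ excludes traps, with or without (H4).

For analytic $U$, Appendix (2) shows that (H4) holds and that each $\pi_t(\cdot\,|S_j)$ converges weakly. Together with Theorem 1(i), this gives the Corollary. ∎

*Proof of Theorem* 3. Take $U$ from Lemma 4. There is no trap, by (3.3). By (3.2), $p(s,x,t,S_+)\to1$. Theorem 1(i) then gives convergence to $\pi'=\lim\pi_t(\cdot\,|S_+)$. Finally, $\pi'(S_+)=1$ while $\pi(S_+)=\frac12$. ∎

## 4. Proof of Lemma 1

We use two estimates for a general potential $Y\in C^2(\mathbb T)$, proved at the end of this section. Denote its annealing diffusion by $X^Y$ and its Gibbs measures by $\pi^Y_t$.

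**LEMMA 4.1.** *Let $0\le d<a\kappa<\kappa$. Suppose that every $y\in\mathbb T$ is joined to one of the points $y_1,\dots,y_k$ by a path on which $Y\le Y(y)+d$. For every small $r>0$ there is $\delta>0$ such that, for any starting point at a large time $s$:*

(a) *$X^Y$ visits $\bigcup_i\bar B(y_i,r)$ by time $s+s^a$ with probability at least $1-s^{-\delta}$;*

(b) *if $k=1$ and $s+s^a\le t\le2s$, the law of $X^Y(t)$ is within $s^{-\delta}$ of $\pi_t^Y$.*

**LEMMA 4.2.** *Let $0<b'<b$. There is $\delta>0$ such that, for large $s$, all $x$, and $1\le T\le4s$,*

$$P_{s,x}\Bigl\{\max_{s\le t\le s+T}Y(X^Y(t))\ge Y(x)+b\Bigr\}\le s^{-\delta}+Ts^{-b'/\kappa}.$$

We first check that Lemma 4.1 applies to $V$ and the points $z_i$. Given $y\in\mathbb R^n$, minimize $U$ over the component of $\{U<U(y)+\kappa\}$ that contains $y$. A minimizer lies in a well contained in this component. So $y$ is joined to some $z_i$ by a path on which $U<U(y)+\kappa$.

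Projecting this path onto the cube does not change $\psi(U)$ along it. Since $0\le\psi'\le1$, each $y\in\mathbb T$ is joined to some $z_i$ by a path on which $V<V(y)+\kappa$. By compactness, a single $d<\kappa$ serves for all $y$.

Choose $a\in(d/\kappa,1)$ and numbers
$$\max(a\kappa,\kappa/2)<b'<b<b_1<b_2<\kappa.$$
Take $r$ so small that $V\le u_i+b_1-b$ on $\bar B(z_i,r)$.

Let $\psi_1$ be smooth with $0\le\psi_1'\le1$, equal to the identity up to $b_1$ and constant after $b_2$. Define $Y_i=\psi_1(V-u_i)$ on $\Omega_i$ and $Y_i=\max\psi_1$ elsewhere. Then Lemma 4.1 applies to $Y_i$ with the single point $z_i$ and the same $d$. Indeed, if the path from $y$ found above stays in $\Omega_i$, it is still suitable. Otherwise $Y_i(y)+d\ge\max Y_i$, and any path will do.

To prove (a), start $X$ anywhere at time $t-2t^a$. Outside an event of probability $O(t^{-\delta})$, two things happen:

- by Lemma 4.1(a), $X$ reaches some $\bar B(z_i,r)$ at a time $\tau\le t-t^a$;
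- by Lemma 4.2, it stays in $\Omega_i\cap\{V<u_i+b_1\}$ during $[\tau,t]$.

It then coincides on $[\tau,t]$ with $X^{Y_i}$ started from $(\tau,X(\tau))$. By Lemma 4.1(b), the law of the latter at time $t$, given the past at $\tau$, is within $O(t^{-\delta})$ of $\pi_t^{Y_i}$. This measure is within $O(t^{-\delta})$ of $\pi_t(\cdot\,|S_i)$, because $Y_i=U-u_i$ on $S_i$ and $Y_i\ge\kappa/2$ elsewhere.

So the law of $X(t)$ is within $O(t^{-\delta})$ of a mixture of the $\pi_t(\cdot\,|S_i)$. By the Markov property, the same holds for any earlier start. Adjusting the weights as in §3 gives (a).

For (b), put $s_k=2^ks$. By (a), $P\{X(s_k)\notin K\}\le s_k^{-\delta}$. Apply Lemma 4.2 with $b=2\kappa$, $b'=3\kappa/2$ and $T=s_k$. From $K$, the probability of reaching level $R$ during $[s_k,s_{k+1}]$ is then $O(s_k^{-\delta})$. Summing over $k\ge0$ gives (b). ∎

Two facts are used in both remaining proofs. First, the density $h$ of $X^Y(t)$ with respect to $\pi_t^Y$ satisfies

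$$\partial_th=\beta^{-1}\Delta h-\nabla Y\cdot\nabla h+\beta'\,(Y-\pi_t^Y(Y))\,h.\tag{4.1}$$

Second, for large $s$ the Lebesgue transition density satisfies

$$p^Y(s,x,t,y)\le C\beta(t)^n\qquad\text{if }t\ge s+1/\beta(s).\tag{4.2}$$

To see (4.2), dilate space and time by $\beta(t)$ on the last time interval of length $1/\beta(t)$. The equation becomes uniformly parabolic with bounded drift, and Aronson's Gaussian upper bound [2] applies.

*Proof of Lemma* 4.1. This is the method of [10]. Choose $\varepsilon>0$ and $a'$ with $(d+2\varepsilon)/\kappa<a'<a$. Let $r$ be so small that $Y$ oscillates by at most $\varepsilon$ on balls of radius $r$. Suppose that $f\in H^1(\mathbb T)$ has Lebesgue mean zero on each $B(y_i,r)$.

Cover the path from $y$ to $y_i$ by a finite chain of overlapping $r$-balls centred on it, beginning at $y$ and ending at $y_i$. Let $O$ be their union. The ordinary Poincaré inequality gives $\int_{B(y,r)}f^2\le C_y\int_O|\nabla f|^2$. Moreover $Y\ge Y(y)-\varepsilon$ on $B(y,r)$, and $Y\le Y(y)+d+\varepsilon$ on $O$. Covering $\mathbb T$ by finitely many balls $B(y,r)$, we obtain for $s\le t\le2s$

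$$\pi_t^Y(f^2)\le Ce^{\beta(d+2\varepsilon)}\pi_t^Y(|\nabla f|^2)\le s^{a'}\beta^{-1}\pi_t^Y(|\nabla f|^2).\tag{4.3}$$

For (a), kill the process on the closed balls. Its density $h$ solves (4.1) outside them and vanishes on them. By (4.2), $G(t)=\pi_t^Y(h^2)$ satisfies $G(s+1)\le s^C$. By (4.1), (4.3) and (H2),
$$G'\le(-2s^{-a'}+C\beta')G\le-s^{-a'}G.$$
The survival probability is at most $G^{1/2}$, which proves (a).

For (b), do not kill the process, and put $G(t)=\pi_t^Y((h-1)^2)$. When $k=1$, (4.3) bounds the variance of any $f$. Thus
$$G'\le-2s^{-a'}G+C\beta'(G+1)\le-s^{-a'}G+s^{-1+o(1)}.$$
It follows that $G(t)\le s^C\exp(-s^{-a'}(s^a-1))+s^{a'-1+o(1)}$. ∎

*Proof of Lemma* 4.2. Let $0<2\varepsilon<b-b'$, and let $r$ be so small that $Y$ oscillates by at most $\varepsilon$ on $r$-balls. Fix $\theta\in(0,1]$ with $\theta\|\nabla Y\|_\infty\le r/2$. By the Gaussian maximal inequality, the event $E$ that $X^Y$ stays in $B(x,r)$ during $[s,s+\theta]$ has probability at least $1-s^{-\delta}$.

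Let $q_t$ be the Lebesgue density of $P(E\cap\{X^Y(t)\in\cdot\})$. By (4.2),
$$q_t\lesssim e^{\beta(Y(x)+\varepsilon-Y)}$$
at $t=s+\theta$. The maximum principle for (4.1), together with (3.1), extends this bound to $s+\theta\le t\le5s$.

Put $g=\chi(Y-Y(x))$, where $\chi\ge0$ is smooth, vanishes below $b-\varepsilon$ and equals $1$ above $b$. On $E$ we have $g(X^Y(t))=0$ for $t\le s+\theta$. The generator applied to $g$ is bounded, and it vanishes where $Y<Y(x)+b-\varepsilon$. By Dynkin's formula, the probability that $E$ occurs and level $Y(x)+b$ is reached by time $s+T$ is at most

$$C\int_{s+\theta}^{s+T}\int_{\{Y\ge Y(x)+b-\varepsilon\}}q_t\,dy\,dt\lesssim Te^{-\beta(b-2\varepsilon)}.\qquad∎$$

## 5. Proof of Lemma 2

In this section $\beta$ is a large parameter. On $\mathbb T$ put

$$d\mu=e^{-\beta V}dy,\qquad \mathcal E(f,g)=\int\nabla f\cdot\nabla g\,d\mu,$$
$$\operatorname{div}_\beta F=\operatorname{div}F-\beta\nabla V\cdot F,\qquad A=\operatorname{div}_\beta\nabla.$$

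Thus $L_t=\beta^{-1}A$, and $\int g\operatorname{div}_\beta F\,d\mu=-\int\nabla g\cdot F\,d\mu$. Solutions are taken in $W^{2,2n}\subset C^1$, and vector fields in $W^{1,2n}$.

Let $\zeta_i=\min\{1,\beta(u_i+\kappa-V)\}$ on $\Omega_i$, and $\zeta_i=0$ elsewhere. This Lipschitz function equals $1$ on $S_i$, and

$$\int(|\nabla\zeta_i|+|\nabla\zeta_i|^2)\,d\mu\lesssim e^{-\beta(u_i+\kappa)},\qquad \mu(S_i)=e^{-\beta u_i+o(\beta)}.\tag{5.1}$$

Using $\zeta_i$ as a competitor for $\operatorname{cap}_t(\{i\})$ gives $|Q_{ij}|\lesssim1/t$.

The following two lemmas are proved at the end of the section. The point of the first is that its bound has no exponential factor, although the inverse of $A$ may be exponentially large.

**LEMMA 5.1.** *The equation $Aw=\operatorname{div}_\beta F$ has a solution with*
$$\|w\|_\infty\le C\beta^{n-1}(\|F\|_\infty+\|\operatorname{div}F\|_\infty).$$

**LEMMA 5.2.** *Suppose that, for $\beta$ in an unbounded set,*

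$$\operatorname{div}_\beta(\nabla w-F)=f+\sum_iq_i1_{S_i},\tag{5.2}$$

*where $q\in\mathbb R^N$ and $f$ vanishes outside the cores. Suppose also that, for all $i$,*

$$|w(z_i)|+\|F\|_\infty+\|\operatorname{div}F\|_\infty\lesssim1,\qquad \|f\|_\infty\lesssim e^{-\beta\kappa},\qquad \int\zeta_i^2|F|^2d\mu\lesssim e^{-\beta(u_i+\kappa)}.$$

*Then*

$$\|w\|_\infty+\|\nabla w\|_\infty\lesssim1,\qquad |q_i|\lesssim e^{-\beta\kappa},$$
$$\int\zeta_i^2|\nabla w|^2d\mu\lesssim e^{-\beta(u_i+\kappa)},\qquad \operatorname{osc}_{S_i}w\lesssim e^{-\delta\beta}.$$

*Construction.* Consider the map
$$(w,q)\mapsto\Bigl(Aw-\sum_iq_i1_{S_i},\ (w(z_i))_i\Bigr)$$
from $W^{2,2n}\times\mathbb R^N$ to $L^{2n}\times\mathbb R^N$. It is a compact perturbation of an isomorphism. It is injective for large $\beta$: otherwise, elements of the kernel scaled to $\|w\|_\infty=e^\beta$ would contradict Lemma 5.2. It is therefore invertible. Since it is affine in $\beta$, its inverse is smooth in $\beta$.

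Define $\varphi_j$ and $q_{ij}$ by

$$A\varphi_j=\sum_iq_{ij}1_{S_i},\qquad\varphi_j(z_i)=1_{\{i=j\}},\tag{5.3}$$

and put $\tilde Q_{ij}=q_{ij}/\beta$, with $\beta=\beta(t)$. Lemma 5.2, with $F=0$ and $f=0$, gives the required bounds on $\varphi_j$.

*The time derivative.* Let a dot denote $\partial_\beta$. Differentiating (5.3) gives

$$\operatorname{div}_\beta(\nabla\dot\varphi_j-V\nabla\varphi_j)=-V\sum_iq_{ij}1_{S_i}+\sum_i\dot q_{ij}1_{S_i},\qquad\dot\varphi_j(z_i)=0.$$

This is (5.2) with $F=V\nabla\varphi_j$ and $f=-V\sum_iq_{ij}1_{S_i}$. The conclusions of Lemma 5.2 for $\varphi_j$ supply its hypotheses for $\dot\varphi_j$. To bound $\operatorname{div}F$, use $\Delta\varphi_j=A\varphi_j+\beta\nabla V\cdot\nabla\varphi_j$.

Hence $|\dot\varphi_j|\lesssim1$ on $\mathbb T$, and $|\dot\varphi_j|\lesssim e^{-\delta\beta}$ on the cores. Multiplying by $\beta'\lesssim1/t$ gives the bounds on $\partial_t\varphi_j$.

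*The rates.* Let $e_i$ minimize $\mathcal E(e,e)$ among functions equal to $1$ on $S_i$ and to $0$ on the other cores. By truncation, it is also the minimizer under the constraints $e\ge1$ on $S_i$ and $e\le0$ on the other cores. So $\mathcal E(g,e_i)\ge0$ whenever $g\ge0$ on $S_i$ and $g\le0$ on the other cores.

Let $\eta\lesssim e^{-\delta\beta}$ be the supremum of $|\varphi_j-e_j|$ over the cores. Taking $g=\eta(2e_i-1)\pm(\varphi_j-e_j)$ gives

$$|\mathcal E(\varphi_j-e_j,e_i)|\le2\eta\,\mathcal E(e_i,e_i)\le2\eta\,\mathcal E(\zeta_i,\zeta_i).$$

By (5.3), $q_{ij}\mu(S_i)=-\mathcal E(\varphi_j,e_i)$. With (5.1), this yields

$$\tilde Q_{ij}=-\frac{\mathcal E(e_i,e_j)}{\beta\mu(S_i)}+O(t^{-1-\delta}).\tag{5.4}$$

It remains to compare $\mathbb T$ with $\mathbb R^n$. The matrix $\mathcal E(e_i,e_j)$ represents the least energy on $\mathbb T$ for prescribed values $\xi$ on the cores. The matrix $-\beta\mu(S_i)Q_{ij}$ represents the same quantity on $\mathbb R^n$, with weight $e^{-\beta U}$.

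For $\max|\xi_i|\le1$, both energies are bounded, and competitors may be truncated to $[-1,1]$. Multiply a competitor for either problem by a fixed cutoff that equals $1$ on $\{U\le R-1\}$ and $0$ on $\{U\ge R\}$. The result is a competitor for the other problem, and the square root of the energy has grown by at most $Ce^{-\beta(R-1)/2}$.

By polarization, the two matrices differ by $O(e^{-\beta(R-1)/2})$. Since $(R-1)/2>u_i+2\kappa$, (5.4) gives $\tilde Q_{ij}=Q_{ij}+O(t^{-1-\delta})$. ∎

*Proof of Lemma* 5.1. After dilation by $\beta$, the operator $\beta^{-2}A$ is the Laplacian plus a bounded drift. The interior estimates [8, Theorems 9.11 and 9.20] therefore give

$$\sup_{B(y,1/\beta)}\bigl(|w|+\beta^{-1}|\nabla w|\bigr)\le C\Bigl(\beta^n\int_{B(y,2/\beta)}w^2\Bigr)^{1/2}+C\beta^{-2}\|Aw\|_\infty.\tag{5.5}$$

Assume that $\|F\|_\infty+\|\operatorname{div}F\|_\infty\le1$. Take a smooth partition of unity $\{\chi_k\}$ with at most $C\beta^n$ members, where $\chi_k$ is supported in $B(y_k,1/\beta)$ and $|\nabla\chi_k|\le C\beta$. Solve
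$$Aw_k=\operatorname{div}_\beta(\chi_kF),$$
with $w_k$ of Lebesgue mean zero on $B(y_k,2/\beta)$. This is possible because the right side has $\mu$-integral zero. The right side is also bounded by $C\beta$.

Testing with $w_k$ gives $\int|\nabla w_k|^2d\mu\le\int|\chi_kF|^2d\mu$. On $B(y_k,2/\beta)$ the weight $e^{-\beta V}$ is constant up to a bounded factor. Therefore
$$\int_{B(y_k,2/\beta)}|\nabla w_k|^2dy\le C\beta^{-n}.$$
The Poincaré inequality and (5.5) give $|w_k|\le C/\beta$ on $B(y_k,1/\beta)$. Outside this ball $Aw_k=0$, so the maximum principle extends the bound to $\mathbb T$. Take $w=\sum_kw_k$. ∎

*Proof of Lemma* 5.2. Put $M=1+\|w\|_\infty+\|\nabla w\|_\infty$. Testing (5.2) with $\zeta_i$ and using (5.1) gives $|q_i|\lesssim Me^{-\beta\kappa}$. Testing with $\zeta_i^2w$, and using $F\cdot\nabla w\le\frac12|F|^2+\frac12|\nabla w|^2$, then gives

$$\int\zeta_i^2|\nabla w|^2d\mu\lesssim M^2e^{-\beta(u_i+\kappa)}.$$

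Fix a connected finite union $O_i$ of open balls with $\bar S_i\subset O_i$ and $\bar O_i\subset\Omega_i$. On $O_i$ we have $V\le u_i+\kappa-\varepsilon$ for some $\varepsilon>0$, and $\zeta_i=1$ for large $\beta$. Thus $\int_{O_i}|\nabla w|^2dy\lesssim M^2e^{-\beta\varepsilon}$. Since $|\nabla w|\le M$,
$$\|\nabla w\|_{L^{2n}(O_i)}\lesssim Me^{-\beta\varepsilon/(2n)}.$$
Morrey's inequality gives $\operatorname{osc}_{S_i}w\lesssim Me^{-\delta\beta}$.

Let $w_0$ be the solution given by Lemma 5.1, so that $\|w_0\|_\infty\lesssim1$. Off the cores, $A(w-w_0)=0$. The maximum principle gives $\|w\|_\infty\lesssim1+Me^{-\delta\beta}$. By (5.2), $\|Aw\|_\infty$ obeys the same bound, and by (5.5) so does $\|\nabla w\|_\infty$.

Therefore $M\lesssim1+Me^{-\delta\beta}$, which forces $M\lesssim1$. All four conclusions follow. ∎

## 6. Proof of Lemma 3

For a fixed nonempty $I$, let $\rho^I_i=1_I(i)\,m_i/m_t(I)$. Put $r_{ij}=m_i/(m_i+m_j)$. Then

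$$(\rho_i^I)'=\sum_j\rho^I_i\rho^I_j\,\frac{r_{ij}'}{r_{ij}r_{ji}},\qquad\text{so}\qquad|(\rho_i^I)'|\le\sum_j|r_{ij}'|.\tag{6.1}$$

By (H4), each $\rho^I$ has bounded variation. In particular, $m(t)$ converges.

*A trap prevents convergence to equilibrium.* Let $I(\cdot)$ be a trap, and put $\rho(t)=\rho^{I(t)}(t)$. Each jump of $\rho$ has norm at most twice the corresponding term of the sum in (2.1). With (6.1), this shows that $\rho$ has bounded variation.

The symmetry of $\gamma$ gives $\|\rho Q\|=2\operatorname{cap}_t(I(t))/m_t(I(t))$. Hence, as $s\to\infty$,

$$\sup_{t\ge s}\|\rho(s)\Pi(s,t)-\rho(t)\|\le\int_s^\infty\|\rho Q\|\,dt+\int_{(s,\infty)}\|d\rho\|\to0.$$

Now $\rho(t)$ gives mass $1$ to $I(t)$, while $\limsup m_t(I(t))<1$. So statement (a) fails.

*Every solution converges.* Let $p(t)$ be a row of $\Pi(s,t)$. All ratios $m_i/m_j$ converge in $[0,\infty]$. Divide the states into classes $\mathcal C_1,\dots,\mathcal C_L$ so that the ratios within a class have finite positive limits, and $m_t(\mathcal C_{k+1})/m_t(\mathcal C_k)\to0$.

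Fix $\ell$, and put $w_i=m_i/m_t(\mathcal C_\ell)$ and $h_i=p_i/w_i$. The forward equation reads

$$p_i'=\sum_{j\ne i}\frac{\gamma_{ij}}{m_t(\mathcal C_\ell)}(h_j-h_i).$$

On the classes before $\mathcal C_\ell$ we have $h_i\to0$. On the remaining classes, $w_i$ has bounded variation, by (6.1) with $I=\mathcal C_\ell\cup\dots\cup\mathcal C_L$. Its limit $w_i^*$ is positive on $\mathcal C_\ell$ and zero on the later classes.

Let $\Phi\in C^2[0,\infty)$ be convex, zero near $0$ and affine near $\infty$. Put $\Lambda_\Phi=\sum_iw_i\Phi(h_i)\ge0$. Then

$$\Lambda_\Phi'=-\sum_{i<j}\frac{\gamma_{ij}}{m_t(\mathcal C_\ell)}(h_i-h_j)\bigl(\Phi'(h_i)-\Phi'(h_j)\bigr)+\sum_iw_i'\bigl(\Phi(h_i)-h_i\Phi'(h_i)\bigr).$$

The last sum is integrable near $\infty$, because $\Phi(h)-h\Phi'(h)$ is bounded and vanishes near $0$. The terms of the first sum are nonnegative. Consequently

$$\int^\infty\sum_{i<j}\frac{\gamma_{ij}}{m_t(\mathcal C_\ell)}(h_i-h_j)\bigl(\Phi'(h_i)-\Phi'(h_j)\bigr)\,dt<\infty,\tag{6.2}$$

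and $\Lambda_\Phi$ has bounded variation. Every $\Psi\in C_c^2(0,\infty)$ is a difference of two such functions $\Phi$. So $\Lambda_\Psi$ has bounded variation too.

It follows that $\sum_{i\in\mathcal C_\ell}w_i^*\Psi(h_i(t))$ converges for every $\Psi$. Let $h^*$ be a limit point of the bounded vector $(h_i)_{i\in\mathcal C_\ell}$. Taking $\Psi\ge0$ that vanishes at all the $h_j^*$, we see that every limit point of $h_i$, $i\in\mathcal C_\ell$, lies in the finite set $\{0\}\cup\{h_j^*\}$. Since $h_i$ is continuous, it converges. As $\ell$ was arbitrary, $p(t)$ converges.

*A wrong limit produces a trap.* Suppose that $\lim p\ne\lim m$. If $\lim p$ charges a class other than $\mathcal C_1$, let $\mathcal C_\ell$ be such a class. Otherwise take $\ell=1$; then $h^*$ is not constant on $\mathcal C_1$.

In either case there is a nondegenerate compact interval $J\subset(0,\infty)$ with the following properties for large $t$:

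- no $h_i$ with $i\in\mathcal C_1\cup\dots\cup\mathcal C_\ell$ lies in $J$;
- for some fixed $i\in\mathcal C_\ell$, $h_i$ lies above $J$;
- for some fixed $i\in\mathcal C_1$, $h_i$ lies below $J$.

The later classes may keep crossing $J$. We avoid them by constructing right continuous, piecewise constant intervals
$$J=J_\ell\supset J_{\ell+1}(t)\supset\dots\supset J_L(t).$$
Each $J_k$ will take finitely many values, and $J_k(t)$ will contain no $h_i(t)$ with $i\in\mathcal C_1\cup\dots\cup\mathcal C_k$.

Suppose that $J_{k-1}$ is constructed. In each of its possible values, fix $N+1$ disjoint nondegenerate closed subintervals. A *selection* chooses one of these subintervals $D\subset J_{k-1}(t)$ containing none of $h_1(t),\dots,h_N(t)$, and sets $J_k$ equal to the closed middle third of $D$. We make a selection initially, at every jump of $J_{k-1}$, and whenever some $h_i$ with $i\in\mathcal C_k$ reaches $J_k$. Selection times do not accumulate, since $h$ is uniformly continuous on bounded intervals.

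Let $\mathcal T_k$ be the set of times at which $J_k$ jumps and $J_{k-1}$ does not. For each $D$, fix a smooth $\Psi_D\ge0$ supported in $D$ and equal to $1$ on its middle third.

Let $t\in\mathcal T_k$, and let $D$ be the interval chosen at the preceding selection. At that selection, $\Lambda_{\Psi_D}=0$. At time $t$, $\Lambda_{\Psi_D}\ge w_i(t)$ for some $i\in\mathcal C_k$. These time intervals do not overlap, and the finitely many functions $\Lambda_{\Psi_D}$ have bounded variation. Therefore

$$\sum_{t\in\mathcal T_k}\frac{m_t(\mathcal C_k\cup\dots\cup\mathcal C_L)}{m_t(\mathcal C_\ell)}<\infty.\tag{6.3}$$

Let $I(t)$ be the set of $i$ for which $h_i(t)$ lies above $J_L(t)$. By the choice of $J$, we have $m_t(I(t))\ge m_t(\mathcal C_\ell)/C$ and $\limsup m_t(I(t))<1$.

The set $I(t)$ changes only when $J_L$ jumps. At such a time, let $k$ be the least index for which $J_k$ jumps. Then $t\in\mathcal T_k$. The states in classes before $\mathcal C_k$ are outside $J_{k-1}$, so they do not change sides. Hence (6.3) bounds the sum in (2.1).

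Finally, take $\Phi$ with $\Phi''\ge1$ on $J$, and let $\varepsilon>0$ be the least possible length of $J_L$. For $i\in I(t)$ and $j\notin I(t)$,
$$(h_i-h_j)\bigl(\Phi'(h_i)-\Phi'(h_j)\bigr)\ge\varepsilon^2.$$
So (6.2) bounds the integral in (2.1), and $I(\cdot)$ is a trap.

*Constant traps.* Given any trap, let $I_0$ be the support of $\lim\rho(t)$. For large $t$ we have $I_0\subset I(t)$, and $m_t(I(t))\sim m_t(I_0)$.

Under (R1), the wells of $I_0$ have a common level, and for large $t$ every $j\in I(t)\setminus I_0$ has a higher level. By (5.1), such $j$ satisfy $\operatorname{cap}_t(\{j\})/m_t(I_0)\le t^{-1-\delta}$. Since
$$\operatorname{cap}_t(I_0)\le\operatorname{cap}_t(I(t))+\sum_{j\in I(t)\setminus I_0}\operatorname{cap}_t(\{j\}),$$
the constant set $I_0$ is a trap.

Under (R2), consider the values that $I(t)$ takes at arbitrarily late times. Choose among them a set $I$ whose capacity has the smallest order. Then, for large $t$, $\operatorname{cap}_t(I)\le C\operatorname{cap}_t(I(t))$ and $m_t(I)\ge m_t(I_0)$. Also $\lim m_t(I)<1$. So $I$ is a trap. ∎

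## 7. Proof of Lemma 4

Here $\kappa=1$ and $\beta=\log t$. We use the clock $\tau=\log\beta$, for which $dt=\beta e^\beta d\tau$. The middle well will repeatedly fill from the left, shrink in relative weight, and empty to the right.

*Profiles.* Let $g\in C^2[0,\infty)$ have $|g'|\le\frac15$ and $g''$ bounded. Define an increasing function $G_g$ near $0$ by

$$G_g(0)=0,\qquad G_g\bigl(e^{-\tau/4+g(\tau)}\bigr)=e^{-\tau}.$$

As a function of $\log x$, $\log G_g$ has slope in $[20/9,20]$ and bounded second derivative. Hence $G_g(x)\le Cx^{20/9}$, $|G_g'|\le CG_g/x$ and $|G_g''|\le CG_g/x^2$. So $G_g(|x|)$ is $C^2$.

At $x_\beta=\beta^{-1/4}e^{g(\tau)}$ we have $\beta G_g=1$, and beyond this point $\beta G_g(x)\ge(x/x_\beta)^2$. Therefore, for any small fixed $x_1>0$,

$$\int_0^{x_1}e^{-\beta G_g(x)}dx\asymp\beta^{-1/4}e^{g(\tau)}.\tag{7.1}$$

We choose three such functions $g_-,g_0,g_+$ in consecutive cycles $k=2,3,\dots$. Put $\varepsilon=\varepsilon_k=k^{-1/4}$. During cycle $k$, the triple $(e^{g_-},e^{g_0},e^{g_+})$ runs through

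$$\begin{aligned}(\varepsilon^4,\varepsilon,\varepsilon^4)&\to(\varepsilon,\varepsilon,\varepsilon^4)\to(\varepsilon^4,\varepsilon,\varepsilon^4)\to(\varepsilon^4,\varepsilon^2,\varepsilon^4)\\&\to(\varepsilon^4,\varepsilon^2,\varepsilon^2)\to(\varepsilon^4,\varepsilon^2,\varepsilon^4)\to(\varepsilon_{k+1}^4,\varepsilon_{k+1},\varepsilon_{k+1}^4).\end{aligned}$$

Along each arrow the $g$'s are affine in $\tau$, and the largest slope has modulus $\frac15$. We then mollify at unit scale. This changes the $g$'s by $O(1)$ and makes their second derivatives bounded. Cycle $k$ has length $\asymp\log k$, and over this cycle

$$\int e^{g_-}d\tau\le C\varepsilon_k,\qquad\int e^{g_+}d\tau\le C\varepsilon_k^2,\qquad\int(e^{g_-}+e^{g_+})e^{-g_0}d\tau\le C.\tag{7.2}$$

*The potential.* Choose $v\in C^2(\mathbb R)$, strictly monotone between consecutive points of $\{0,\pm1,\pm2\}$, such that

- $v(x)=G_{g_0}(|x|)$ near $0$;
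- $v(x)=1-G_{-g_\pm}(|x\mp1|)$ near $\pm1$;
- $v(x)=(|x|-2)^4$ near $\pm2$ and for $|x|\ge2$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $\pm1$, and supported in $\{|x|<2,\ v>\frac12\}$. Put

$$U(x,y)=v(x)+\chi(x)y^2+(|y|-1)_+^4.$$

Then $|\nabla U|^2\ge(x^6+y^6)/C-C$ and $\Delta U\le C(1+x^2+y^2)$. So (A1) and (A2) of [5] hold.

From any point one can reach a zero of $U$ without increasing $U$, by moving first to $y=0$. Hence the wells are the three components of $\{U<1\}$, and $\bar c=2$. The measures $\pi_t(\cdot\,|S_i)$ converge to the uniform laws on the segments $\{x\}\times[-1,1]$, for $x=-2,0,2$. By (7.1),

$$\int_{S_\pm}e^{-\beta U}\asymp\beta^{-1/4},\qquad\int_{S_0}e^{-\beta U}\asymp\beta^{-1/4}e^{g_0}.$$

The outer wells have the same shape near their minima, and $e^{g_0}\to0$. Thus $m_\pm\to\frac12$, and (A3) holds.

*The capacities.* By (7.1),
$$r_\pm:=\Bigl|\int_0^{\pm2}e^{\beta v}dx\Bigr|\asymp\beta^{-1/4}e^{\beta-g_\pm}.$$
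Consider the least value of $\int|\nabla f|^2e^{-\beta U}$ with $f=1$ on $S_\pm$ and $f=0$ on the other cores. We claim that it is $\asymp\beta^{-1/2}/r_\pm$.

For the upper bound, take $f=f(x)$ with $f'$ proportional to $e^{\beta v}$ on an interval around $\pm1$ where $\chi=1$, and $f'=0$ elsewhere. For the lower bound, apply the Cauchy–Schwarz inequality on the horizontal lines with $|y|\le\beta^{-1/2}$, where $U\le v+1/\beta$.

In the clock $\tau$, this gives

$$\frac{\operatorname{cap}_t(\{\pm\})}{m_\pm}\frac{dt}{d\tau}\asymp e^{g_\pm},\qquad\frac{\operatorname{cap}_t(\{\pm\})}{m_0}\frac{dt}{d\tau}\asymp e^{g_\pm-g_0}.\tag{7.3}$$

*The chain.* Since the $\gamma_{ij}$ are nonnegative,
$$\operatorname{cap}(\{0\})\le\operatorname{cap}(\{-\})+\operatorname{cap}(\{+\}),\qquad\gamma_{0,\pm}\ge\operatorname{cap}(\{\pm\})-\operatorname{cap}(\{\mp\}).$$
By (7.2) and (7.3), the exit rate from each state has bounded integral over a cycle. The exit rate from $+$ has integral at most $C\varepsilon_k^2$.

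Let $k$ be large. On a unit $\tau$-interval around the peak of $g_-$, the rate from $-$ to $0$ is at least $\varepsilon_k/C$. On a unit interval around the later peak of $g_+$, the rate from $0$ to $+$ is at least $1/C$. So a chain that begins cycle $k$ at $-$ or $0$ ends it at $+$ with probability at least $\varepsilon_k/C$.

Let $b_k$ be the probability of not being at $+$ when cycle $k$ begins. Then
$$b_{k+1}\le(1-\varepsilon_k/C)\,b_k+C\varepsilon_k^2.$$
Since $\varepsilon_k\to0$ and $\sum\varepsilon_k=\infty$, we get $b_k\to0$. At any time within the cycle, the probability of not being at $+$ is at most $b_k+C\varepsilon_k^2$. Hence $\Pi_{i,+}(s,t)\to1$.

*The gap.* For a potential $Y$ on the line and a point $y_0$, the Cauchy–Schwarz inequality gives

$$\int(f-f(y_0))^2e^{-\beta Y}\le\Gamma\int f'^2e^{-\beta Y},\qquad \Gamma=\int e^{-\beta Y(y)}\Bigl|\int_{y_0}^ye^{\beta Y}\Bigr|\,dy.$$

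For $Y=U(x,\cdot)-v(x)$ and $|y_0|\le\beta^{-1/2}$, convexity and quartic growth give $\Gamma\le C$. For $Y=v$ and $y_0=0$, we have $\Gamma\le C\beta^{-1/4}(r_-+r_+)$.

Given $f$ on $\mathbb R^2$, let $\bar f(x)$ be its average over $|y|\le\beta^{-1/2}$. Then $\int\bar f'^2e^{-\beta v}\le C\beta^{1/2}\int|\nabla f|^2e^{-\beta U}$. Apply the first bound to $f-\bar f$ and the second to $\bar f-\bar f(0)$. This yields

$$\int(f-\bar f(0))^2e^{-\beta U}\le C\beta^{1/4}(r_-+r_+)\int|\nabla f|^2e^{-\beta U}.$$

Thus $\lambda\,dt\ge C^{-1}\min(e^{g_-},e^{g_+})\,d\tau$, and
$$\int^\infty\lambda\,dt\ge C^{-1}\sum_k\varepsilon_k^4=\infty.\qquad∎$$

## 8. Appendix

(1) In [5], $U$ is $C^2$ and $\sigma^2<1$. Assumption (A1) there says that $\min U=0$, that $U$ and $|\nabla U|$ tend to infinity, and that $|\nabla U|^2-\Delta U$ is bounded below. Assumption (A2) is integrability of the Gibbs densities, and (A3) is the existence of $\pi$.

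Assumptions (A1) and (A2) give (H1). Under (A1), the critical points lie in a compact set. Each well therefore contains a ball of fixed radius centred in that set, and there are finitely many wells.

Lemma 4.1 of [5] shows that $Z$ does not explode and that its laws are tight. Its proof uses only $\sup\sigma^2<1$ from the schedule. Tightness gives $P\{|Z(t)|\to\infty\}=0$, so (H3) holds.

(2) We verify (H4) in the cases mentioned in §2. Since $\beta(t)$ is eventually monotone, we may use $\beta$ as the variable. In general, $\frac{d}{d\beta}\log(m_i/m_j)\to u_j-u_i$. So for wells of different levels the ratio is eventually monotone.

Now let $U$ be analytic. We use the following consequence of resolution of singularities [1, Chapter 7], applied with a partition of unity. For smooth $f$, the integral $\int_{S_i}fe^{-\beta(U-u_i)}$ has an asymptotic expansion in terms $\beta^{-\nu}(\log\beta)^k$. Here $0\le k<n$, and $\nu$ runs through finitely many arithmetic progressions of positive rationals.

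Let $M_i(\beta)$ be this integral for $f=1$. Then $-M_i'$ is the integral for $f=U-u_i$, and its expansion can be integrated term by term. Since $M_i\ge\beta^{-n}/C$, there are $\nu_i>0$ and a nonzero polynomial $P_i$ such that

$$M_i=\beta^{-\nu_i}\bigl(P_i(\log\beta)+O(\beta^{-\delta})\bigr),\qquad\frac{M_i'}{M_i}=\frac1\beta\Bigl(\frac{P_i'}{P_i}(\log\beta)-\nu_i\Bigr)+O(\beta^{-1-\delta}).$$

A rational function eventually has constant sign. So for $u_i=u_j$, $\log(m_i/m_j)$ is the sum of an eventually monotone function and a function of bounded variation. The derivative of the bounded function $m_i/(m_i+m_j)$ then has an integrable positive part or an integrable negative part. This proves (H4).

For general smooth $f$, the integral is $O(M_i)$, and the expansions show that its ratio to $M_i$ converges. Hence $\pi_t(\cdot\,|S_i)$ converges weakly.

(3) We apply (2.2) to the polynomial

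$$U(x,y)=(x^2-1)^2(1+|y|^2)+|y|^4,\qquad(x,y)\in\mathbb R\times\mathbb R^{n-1},$$

with $\sigma^2<1$ and $\sigma^2(t)=2/\log t$ for large $t$. The hypotheses of [5] on $U$ hold, since $|\nabla U|^2\ge(x^6+|y|^6)/C-C$ and $\Delta U$ has degree at most $4$. In every dimension $\bar c=2$, there are two wells, and $\pi=\frac12(\delta_{(-1,0)}+\delta_{(1,0)})$.

Each core has $\int_{S_i}e^{-\beta U}\asymp\beta^{-1/2-(n-1)/4}$. The capacity argument of §7, with a test function varying on $|x|\le\frac12$, shows that the least energy is $\asymp\beta^{1/2-(n-1)/2}e^{-\beta}$. Therefore

$$\frac{\operatorname{cap}_t(\{i\})}{m_i(t)}\asymp\frac1{t(\log t)^{(n-1)/4}}.$$

By Theorem 2, $p(s,x,t,\cdot)\to\pi$ from all starting times and points if and only if $n\le5$.
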